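# Maximum-weight independent set is approximable within Ω(log d/d) in d-degenerate graphs, and no better under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

#### Résumé

Le stable de poids maximum est approximable en temps polynomial à rapport $\ln d/(6d)$ dans les graphes $d$-dégénérés. Sous l'hypothèse d'expansion des petits ensembles, et si P ≠ NP, cet ordre de grandeur est optimal pour tout $d$ fixé assez grand.

#### Abstract

We give a deterministic polynomial time algorithm with ratio $\ln d/(6d)$ for maximum-weight independent set in $d$-degenerate graphs, for every $d\ge2$. It removes the $\log\log$ factor from the bound of Demange and Paschos, which depends on the maximum degree $\Delta$, and from the later bounds of Halldórsson and Halperin. The order $\log d/d$ is optimal in two senses. Unconditionally, it is the worst-case ratio between the optimum and the weighted Lovász $\vartheta$-function. Under the Small-Set Expansion Hypothesis, beating it by a large constant factor is NP-hard for every sufficiently large fixed $d$. We also obtain ratio $\Omega(\log^2d/(d\log\log d))$ in time $2^{O(\Delta)}$ times a polynomial. It follows, under the same hypothesis and P ≠ NP, that for large fixed degeneracy the weighted problem is strictly harder to approximate than the unweighted one.

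**Keywords**: approximation algorithm, independent set, degeneracy, semidefinite programming, small-set expansion.

## 1 Introduction

### 1.1 Setting and notation

Let $G=(V,E)$ be a graph of order $n$ with positive integer vertex-weights $w_v$. The problem WIS asks for an independent set of maximum weight, and IS is its unweighted version. An algorithm has *ratio* $\rho\le1$ if its output always weighs at least $\rho$ times the optimum.

The graph is *$d$-degenerate* if its vertices can be ordered so that each has at most $d$ earlier neighbors. Such an order can be found in polynomial time, and we fix one. A graph of maximum degree $\Delta$ is $\Delta$-degenerate, but its degeneracy can be arbitrarily smaller than $\Delta$. We write:

- $w(U)$ for the total weight of $U\subseteq V$;
- $\alpha_w(G)$ for the optimum of WIS;
- $\Gamma^-(v)$ and $\Gamma^+(v)$ for the earlier and the later neighbors of $v$.

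The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants.

### 1.2 Earlier work and contributions

The main result of Demange and Paschos [7, Theorem 11] is a polynomial time algorithm for WIS with ratio
$$\min\left\{\frac{\log n}{3(\Delta+1)\log\log n},\ \Omega(n^{-4/5})\right\}.\tag{1}$$
Building on [1, 14], Halldórsson [12] and Halperin [13] obtained ratio $\Omega(\log\Delta/(\Delta\log\log\Delta))$. Halldórsson also obtained $\Omega(\log d/(d\log\log d))$ for WIS in $d$-degenerate graphs. To our knowledge, this is the best published ratio in terms of $d$.

For IS, stronger relaxations have given more. Bansal [3] reached $\Omega(\log\Delta/\Delta)$ using $\operatorname{polylog}\Delta$ levels of a semidefinite hierarchy. Bansal, Gupta and Guruganesh [4] reached $\log^2\Delta/\Delta$, up to powers of $\log\log\Delta$, in time $2^{O(\Delta)}\operatorname{poly}(n)$. For fixed $\Delta$, exceeding $O(\log^2\Delta/\Delta)$ is Unique-Games-hard [2]. Ratios depending on $n$ alone are studied in [10, 15].

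These results leave a gap of order $\log d\log\log d$ for WIS in $d$-degenerate graphs. We close it under the Small-Set Expansion Hypothesis (SSEH).

- Sections 2 and 3 give the main result: ratio $\ln d/(6d)$, in deterministic time polynomial in the input size, whatever $d\ge2$ and $\Delta$ are (Theorem 1).
- Section 4 gives ratio $\Omega(\log^2d/(d\log\log d))$ in time $2^{O(\Delta)}$ times a polynomial (Theorem 2). This extends the guarantee of [4] to weights and replaces $\Delta$ by $d$ in the ratio.
- Section 5 shows that Theorem 1 is optimal up to a constant factor for large fixed $d$, assuming SSEH and P ≠ NP (Theorem 3). It also proves, with no assumption, that the integrality gap of the $\vartheta$-function on weighted $d$-degenerate graphs is $\Theta(d/\log d)$ (Theorem 4).
- Section 6 deduces the conditional separation between IS and WIS, and treats two coloring problems considered in [7].

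## 2 From a semidefinite solution to a sparse fractional one

The weighted Lovász function $\vartheta_w(G)$ is the maximum of $\sum_vw_vx_v$ over vectors $x$ and symmetric matrices $Y$, indexed by $V$, such that
$$Y-xx^{\mathsf T}\succeq0,\qquad Y_{vv}=x_v\ \ (v\in V),\qquad Y_{uv}=0\ \ (uv\in E).\tag{2}$$
These constraints imply $0\le x_v\le1$, and $\alpha_w(G)\le\vartheta_w(G)$.

Within its affine hull, the feasible region contains a ball of inverse polynomial radius around the point $x_v=1/(2n)$, $Y=\operatorname{diag}(x)$. The ellipsoid method [11] therefore finds, in polynomial time, an exactly feasible rational pair $(x,Y)$ of value at least $0.99\,\vartheta_w(G)$.

For $0<\tau\le1$, put $V_\tau=\{v:x_v\ge\tau\}$. Then
$$\sum_vw_vx_v=\int_0^1w(V_\tau)\,d\tau.\tag{3}$$
Whenever $\tau$ is fixed, neighborhoods are taken in $G[V_\tau]$.

The next lemma is a variant of the rounding of Karger, Motwani and Sudan [14]. It replaces their Gaussian threshold by a product of independent factors, whose second moments can be computed exactly.

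**Lemma 1.** *Let $G$ be $d$-degenerate and let $(x,Y)$ be a rational solution of (2). Let $\tau\in(0,1]$, $\lambda\in(0,\tau\ln d]$ and $A,B,D>0$ be rationals with*
$$D\ge e^{-\lambda}\left(Ae^{\lambda/\tau}+Bd\right).$$
*One can compute in deterministic polynomial time rationals $z_v\ge0$, $v\in V_\tau$, such that*
$$Q(z):=\sum_{v\in V_\tau}w_vz_v\Big(1-Az_v-B\sum_{u\in\Gamma^-(v)}z_u\Big)\ \ge\ \frac{w(V_\tau)}{4D}.$$

**Proof.** The matrix $M_{uv}=Y_{uv}/(x_ux_v)-1$, indexed by $V_\tau$, is positive semidefinite. It equals $-1$ on edges, and $M_{vv}\le1/\tau-1$.

Symmetric Gaussian elimination gives a rational decomposition $\lambda M=\sum_jc_ja_ja_j^{\mathsf T}$ with $c_j>0$. Scale each vector so that $\max_v|a_{jv}|=1$. Then $c_j\le\lambda/\tau\le\ln d$. After splitting each term into $\lceil\ln d\rceil$ equal ones, we have $c_j\le1$.

Let the $\xi_j$ be independent random variables, equal to $1$ and to $-1$ with probability $c_j/2$ each, and to $0$ otherwise. Set
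$$y_v=\prod_j(1+\xi_ja_{jv})\ge0.$$
Then $\mathbb Ey_v=1$. For all $u,v$, including $u=v$,
$$\mathbb E[y_uy_v]=\prod_j(1+c_ja_{ju}a_{jv})\le e^{\lambda M_{uv}},$$
because every factor is nonnegative and $1+s\le e^s$. With $z=y/(2D)$ we obtain
$$\mathbb EQ(z)\ge w(V_\tau)\left(\frac1{2D}-\frac{Ae^{\lambda/\tau-\lambda}+Bde^{-\lambda}}{4D^2}\right)\ge\frac{w(V_\tau)}{4D}.$$

When some of the $\xi_j$ are fixed, the conditional expectations of $y_v$ and $y_uy_v$ are still explicit rational products. We can thus fix the $\xi_j$ one at a time without decreasing the conditional expectation of $Q$. ∎

## 3 An Ω(log d/d)-approximation for WIS

From now on, $\ell$ is a rational with $0.99\ln d\le\ell\le\ln d$. For $p\in[0,1]^{V_\tau}$, let
$$\Psi(p)=\sum_{v\in V_\tau}w_vp_v\Big(1-\sum_{u\in\Gamma^-(v)}p_u\Big).$$
This function is affine in each coordinate. Its coordinates can therefore be rounded to $0$ or $1$, one at a time, without decreasing it. Consider the following algorithm.

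```
BEGIN (*ROUND*)
  compute a solution (x,Y) of (2) of value at least 0.99 ϑ_w(G);
  FOR every positive value τ among the x_v DO
    choose a rational D with 1 ≤ D / (1.25 d exp(-τℓ)) ≤ 1.01;
    compute z by Lemma 1, with λ = τℓ, A = 1/4, B = 1;
    p_v ← min{1, z_v} for all v in V_τ;
    round p to the indicator of a set R without decreasing Ψ;
    S_τ ← the vertices of R having no earlier neighbor in R;
  OD
  OUTPUT the heaviest S_τ;
END. (*ROUND*)
```

**Theorem 1 (main result).** *For every $d\ge2$ and every weighted $d$-degenerate graph $G$, algorithm ROUND computes in deterministic polynomial time an independent set $S$ with*
$$w(S)\ \ge\ \frac{\ln d}{6d}\,\vartheta_w(G)\ \ge\ \frac{\ln d}{6d}\,\alpha_w(G).$$

**Proof.** Lemma 1 applies because $e^{\ell}/4+d\le1.25\,d$.

Each $S_\tau$ is independent. A vertex of $R\setminus S_\tau$ contributes at most $0$ to $\Psi(\mathbf 1_R)$, so $w(S_\tau)\ge\Psi(\mathbf 1_R)\ge\Psi(p)$. Since $z_v-z_v^2/4\le p_v\le z_v$, we also have $\Psi(p)\ge Q(z)$. Hence
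$$w(V_\tau)\le5.05\,d\,e^{-\tau\ell}\,w(S)\tag{4}$$
for every $\tau$ tried by the algorithm.

Any other nonempty $V_\tau$ equals $V_{\tau'}$ for some tried value $\tau'\ge\tau$. So (4) holds on all of $(0,1]$. By (3),
$$0.99\,\vartheta_w(G)\le5.05\,d\,w(S)/\ell.$$
The theorem follows from $0.99^2/5.05>1/6$. ∎

Distinguishing the cases $d\ge n^\varepsilon$ and $d<n^\varepsilon$ gives a statement in the form of (1).

**Corollary 1.** *For every $\varepsilon\in(0,1)$, ROUND has ratio at least*
$$\min\left\{\frac{\varepsilon\ln n}{6d},\ \frac{\ln2}{6}\,n^{-\varepsilon}\right\}.$$

For $\varepsilon=4/5$, this removes the factor $\log\log n$ from (1) and replaces $\Delta+1$ by $d$.

## 4 A further improvement when the degrees are bounded

We now round the vector $z$ of Lemma 1 vertex by vertex. The procedure combines the weight process of Martinsson and Steiner [17] with Johansson's use of independent subsets of a neighborhood, presented in [4]. Dhawan [8] uses an entropy analysis of this kind to bound the fractional chromatic number of locally colorable degenerate graphs. Starting from Lemma 1 is what gives the second logarithmic factor here.

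**Theorem 2.** *For $d\ge16$, WIS in $d$-degenerate graphs of maximum degree $\Delta$ can be approximated deterministically within ratio*
$$\Omega\left(\frac{\ln^2d}{d\ln\ln d}\right),$$
*in time $2^{O(\Delta)}$ times a polynomial in the input size.*

**Proof.** Add to (2) the following constraint for each $u$: the restriction of $x$ to $\Gamma^+(u)$ is a convex combination of indicators of independent sets. The program is still a relaxation of WIS, and it still contains a ball as in Section 2. The new constraints can be separated by linear programs of size $2^{O(\Delta)}$. Within the stated time we thus get a feasible rational solution with $\sum_vw_vx_v\ge0.99\,\alpha_w(G)$.

Fix a positive value $\tau$ among the $x_v$ and work in $G[V_\tau]$. For each $u$, there is a random independent set $J_u\subseteq\Gamma^+(u)$ containing each vertex with probability exactly $\tau$. To obtain it, draw a set from the convex combination and keep each of its vertices $v\in V_\tau$ with probability $\tau/x_v$.

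*The potential.* Put $r=\lceil\log_2(2/\tau)\rceil$ and $\varphi(s)=s\ln(1+2\sqrt d\,s)$. Apply Lemma 1 with
$$\lambda=\tau\ell/2,\qquad A=4\lceil\sqrt d\,\rceil/\ell,\qquad B=4r/\ell,$$
and with $D$ between $12rde^{-\tau\ell/2}/\ell$ and twice this number.

We maintain a solution $S$, the set $U$ of unprocessed vertices, and values $z_v$ on $U$. Initially $S=\emptyset$, $U=V_\tau$, and $z$ is given by the lemma. Define
$$\Phi=w(S)+\sum_{v\in U}w_v\Big(z_v-\frac2\ell\varphi(z_v)-\frac{4r}\ell z_v\sum_{u\in\Gamma^-(v)\cap U}z_u\Big).$$
Since $\varphi(s)\le2\sqrt d\,s^2$, initially $\Phi\ge Q(z)\ge w(V_\tau)/(4D)$.

*One step.* Remove the first vertex $u$ from $U$ and make one of these moves:

- (a) if $z_u>0$, add $u$ to $S$ and set $z$ to $0$ on $\Gamma^+(u)$;
- (b) for an independent $J\subseteq\Gamma^+(u)$, multiply $z$ by $2/\tau$ on $J$ and set it to $0$ on $\Gamma^+(u)\setminus J$;
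- (c) change nothing else.

A zero value stays zero, so $S$ remains independent.

We claim that some move does not decrease $\Phi$. Let $p=\min\{z_u,1/2\}$. Make move (a) with probability $p$, move (b) with $J=J_u$ with probability $p$, and move (c) otherwise. Then:

1. The term of $u$ that disappears is $w_u(z_u-2\varphi(z_u)/\ell)$. It is at most $w_uz_u$, and it is nonpositive if $z_u>1/2$. So it is at most $w_up$, the expected increase of $w(S)$.
2. Every remaining $z_v$ keeps its expectation.
3. For $v\in\Gamma^+(u)$, the expected increase of $\varphi(z_v)$ is
$$p\tau\varphi(2z_v/\tau)-2p\varphi(z_v)\le2pz_v\ln(2/\tau)\le2rz_uz_v.$$
It is paid for by the removal of $z_u$ from the inner sum of $v$.
4. For an edge $vv'$ inside the new $U$, the expectation of $z_vz_{v'}$ does not increase. If at most one end lies in $\Gamma^+(u)$, this follows from item 2. If both do, moves (a) and (b) make the product zero.

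This proves the claim.

*Conclusion.* At each step, evaluate $\Phi$ to within $1/(2n)$ for each of the at most $2^\Delta+2$ moves, and take the best one. The total loss is at most $1$, and at the end $\Phi=w(S)$. Replace $S$ by a single vertex if it is empty. Then $w(S)\ge1$, and so $w(S)\ge w(V_\tau)/(8D)$.

Let $W$ be the largest weight obtained over all values $\tau$. As in Theorem 1, monotonicity in $\tau$ and (3) give
$$\alpha_w(G)\le O\!\left(\frac{dW}{\ell}\right)\int_0^1\log_2(4/\tau)\,e^{-\tau\ell/2}\,d\tau.$$
Splitting the integral at $\tau=1/\ell$ bounds it by $O(\ln\ell/\ell)$. ∎

## 5 Limits of approximation in terms of degeneracy

The reduction has two ingredients.

The first is a sampling property of tuples of vertices in a small-set expander. Such tuples are used in [16, 19, 20]. Our martingale analysis is in the spirit of Eldan, Wigderson and Wu [9].

The second is a layered construction. It adapts the Zykov-type construction by which Bradač, Fox, Steiner, Sudakov and Zhang [6] obtain clique-free degenerate graphs of large fractional chromatic number. We draw the attachment sets from the sampler, so that a heavy independent set survives on YES instances.

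### 5.1 The hypothesis and the parameters

Let $P$ be the random-walk matrix of a regular graph on a set $X$, possibly with rational edge-weights. Thus $P$ is symmetric and stochastic. Let $\mu$ be the uniform measure on $X$; norms are those of $L^2(\mu)$. Write $\pi(T,T')=\mathbb E_\mu[\mathbf 1_T\cdot P\mathbf 1_{T'}]$.

**SSEH** ([19]; see also [20]). *For every $\eta>0$ there is $\delta\in(0,\eta]$ such that it is NP-hard to distinguish:*

- *YES: some $S_0\subseteq X$ has $\mu(S_0)=\delta$ and $\pi(S_0,X\setminus S_0)\le\eta\delta$;*
- *NO: every $S\subseteq X$ with $\mu(S)=\delta$ has $\pi(S,S)\le\eta\delta$.*

Here $\delta|X|$ is an integer, which we may assume to be at least $2$. Requiring $\delta\le\eta$ is no restriction: otherwise a random $S$ shows that NO instances have bounded order.

Fix $d\ge3000$ and set
$$L=\ln d,\qquad\eta=d^{-45},\qquad k=\left\lfloor\frac1{5000L\delta}\right\rfloor,\qquad q=\frac1{4\cdot10^4L}.$$
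A *level* is a power of two $t$ with $8\le t\le L$. For each level, put $N_t=\lfloor1/(t\delta)\rfloor$. Since $\delta\le\eta$, we have
$$k\ge\frac1{10^4L\delta},\qquad N_t\ge\frac1{2t\delta}\ge2k.$$
Also, $\sum_t1/t\le1/4$.

A *label* is an element of $X^k$, and a *guard* of level $t$ is an element of $X^{N_t}$. Given a guard $g$, draw a label $b\sim K_t(g)$ as follows. Choose a uniform injection $\iota:[k]\to[N_t]$, and obtain each $b_i$ by an independent step of $P$ from $g_{\iota(i)}$. If $g$ is uniform, so is $b$. We write $K_tf(g)=\mathbb E_{b\sim K_t(g)}f(b)$.

### 5.2 A sampling property of NO instances

**Lemma 2.** *In a NO instance, if $M\ge1$ and $\mu(T)\le M\delta$, then $\|P\mathbf 1_T\|^2\le9M^2\eta^{1/3}\delta$.*

**Proof.** We first show that $\pi(T,T)\le2M^2\eta\delta$. If $\mu(T)\le\delta$, enlarge $T$ to measure $\delta$. Otherwise, take a uniform subset of $T$ of measure $\delta$. It contains any one or two given points of $T$ with probability at least $1/(2M^2)$, and the bound follows by averaging.

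Now let $\zeta=\eta^{1/3}$ and $T'=\{P\mathbf 1_T>\zeta\}$. By Markov's inequality, $\mu(T\cup T')\le2M\delta/\zeta$. Applying the first bound to $T\cup T'$ gives
$$\|P\mathbf 1_T\|^2\le\zeta\mu(T)+\pi(T',T)\le\zeta M\delta+8M^2\zeta^{-2}\eta\delta\le9M^2\eta^{1/3}\delta.\qquad∎$$

**Lemma 3.** *In a NO instance, let $t$ be a level and let $f:X^k\to[0,1]$ have mean $\mathbb Ef\ge1/d$. For a uniform guard $g$,*
$$\Pr\left[K_tf(g)<\tfrac12e^{-t}\,\mathbb Ef\right]\le e^{-3t}.$$

**Proof.** Write $N=N_t$ and let $F$ be the set of guards in question. It is invariant under permutations of the coordinates. Suppose that its measure $H_0$ exceeds $e^{-3t}$.

For a uniform label $b$, define
$$H_i=\Pr\left[(b_1',\dots,b_i',y_{i+1},\dots,y_N)\in F\mid b_1,\dots,b_i\right],$$
where $b_j'$ is one step of $P$ from $b_j$, the $y_j$ are uniform, and all these choices are independent. By the symmetry of $P$ and of $F$, we have $H_k=\Pr[g\in F\mid b]$ when $b\sim K_t(g)$. We shall prove
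$$\Pr_b\left[H_k<e^{-t}H_0\right]\le\frac1{2d}.\tag{5}$$
This implies
$$\mathbb E[\mathbf 1_F\,K_tf]=\mathbb E[fH_k]\ge e^{-t}H_0\Big(\mathbb Ef-\frac1{2d}\Big)\ge\tfrac12e^{-t}H_0\,\mathbb Ef,$$
which contradicts the definition of $F$.

*An entropy bound.* Fix $i<k$ and $b_1,\dots,b_i$ with $H_i\ge e^{-4t}$. Condition $(y_{i+1},\dots,y_N)$ on the event defining $H_i$. The resulting law has density at most $e^{4t}$ with respect to the uniform one, so its relative entropy is at most $4t$.

By symmetry, its $N-i$ marginals share one density $h$, with $0\le h\le e^{4t}\le d^4$. Relative entropy with respect to a product measure is superadditive, so
$$\mathbb E_\mu[h\ln h-h+1]\le\frac{4t}{N-i}\le16t^2\delta.\tag{6}$$
Moreover $H_{i+1}/H_i=(Ph)(b_{i+1})$. Write this ratio as $1+Z$; then $\mathbb EZ=0$.

*Size of one increment.* Put $\theta=3L/t\ge3$ and $\gamma=1/(4\theta)$. Let $T=\{|h-1|>\gamma\}$, and split $h-1=h_1+h_2$ with $h_2=(h-1)\mathbf 1_T$.

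The function $s\ln s-s+1$ is at least $(s-1)^2/4$ on $[0,2]$ and is increasing for $s\ge1$. Thus (6) gives
$$\|h_1\|^2\le64t^2\delta,\qquad\mu(T)\le64t^2\delta/\gamma^2\le10^4L^2\delta.$$
Since $9\cdot10^8\le d^3$ and $L^4\le d^2$, Lemma 2 gives
$$\|Ph_2\|^2\le d^8\|P\mathbf 1_T\|^2\le9\cdot10^8L^4d^{-7}\delta\le\delta/d^2.$$
The operator $P$ is a contraction in $L^2$, and $|Ph_1|\le\gamma$. Therefore
$$\mathbb EZ^2\le130t^2\delta,\qquad\Pr[Z<-2\gamma]\le\frac{\delta}{d^2\gamma^2}\le\frac{3L^2\delta}{d^2}.\tag{7}$$

Call the event $Z<-2\gamma$ a *drop*. For $s\ge-2\gamma=-1/(2\theta)$, Bernoulli's inequality gives $(1+s)^{-\theta-2}\le4$. By Taylor's formula, such $s$ satisfy
$$(1+s)^{-\theta}\le1-\theta s+4\theta^2s^2.$$
The right side is positive for every real $s$. Hence
$$\mathbb E\left[(1+Z)^{-\theta};\ \text{no drop}\right]\le1+4\theta^2\,\mathbb EZ^2\le1+4680L^2\delta.\tag{8}$$

*All increments together.* Reveal $b_1,\dots,b_k$ in turn. Stop at the first drop, or as soon as $H_i<e^{-t}H_0$. Before stopping we have $H_i\ge e^{-4t}$, so (7) and (8) apply. The probability of stopping by a drop is at most $3kL^2\delta/d^2\le1/(4d)$.

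Let $W_i=(H_i/H_0)^{-\theta}$, except that $W_i$ is set to $0$ at a drop and is frozen after stopping. By (8),
$$\mathbb EW_k\le\exp(4680kL^2\delta)\le d.$$
Stopping without a drop forces $W_k>e^{\theta t}=d^3$, which has probability at most $d^{-2}$. The two probabilities sum to at most $1/(2d)$, proving (5). ∎

### 5.3 The layered construction

In this section and the next, weights are positive rationals. We build graphs $G_t$ of total weight $1$ whose vertices carry labels. The label of a vertex drawn according to the weights will always be uniform in $X^k$.

Let $t^*$ be the largest level. Start with the edgeless graph $G_{2t^*}$ on $X^k$, with uniform weights, each vertex being its own label. For $t=t^*,t^*/2,\dots,8$, build $G_t$ from $G_{2t}$ as follows, with $m=\lfloor d/t\rfloor$.

The graph $G_t$ has $2d^2$ layers. Layer $i$ is a disjoint union of copies of $G_{2t}$, called *blocks*, and it carries a probability measure $w_i$.

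- Layer $1$ has one block for each guard $g$ of level $t$. These blocks are equally likely.
- For $i\ge2$, let $\nu$ be the average of $w_1,\dots,w_{i-1}$. Draw a uniform guard $g$. Independently for $j=1,\dots,m$, draw a label from $K_t(g)$, and then a vertex $u_j$ from $\nu$ conditioned on having that label. Layer $i$ has one block for each outcome $(g,u_1,\dots,u_m)$ of positive probability. Every vertex of this block is joined to $u_1,\dots,u_m$, the *anchors* of the block.

Vertices keep their labels from $G_{2t}$. The measure $w_i$ of a vertex is the probability of its block times its weight in $G_{2t}$. The weight function of $G_t$ is the average of the $w_i$. Labels are uniform in every layer, so the conditioning above is well defined.

Order $G_t$ by layers, and order each block as $G_{2t}$. Each vertex gains at most $d/t$ earlier neighbors at level $t$, so $G_8$ is $d$-degenerate. For fixed $d$ and $\delta$, the numbers of levels and layers and all tuple lengths are constants. Hence $G_8$ and its weights are computable in polynomial time.

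**Lemma 4.** *In a YES instance, $\alpha_w(G_8)\ge q$.*

**Proof.** Call a vertex *marked* if its label has a coordinate in $S_0$. The marked vertices of $G_{2t^*}$ form an independent set of weight
$$1-(1-\delta)^k\ge k\delta/2\ge2q.$$

Suppose that $I$ is an independent set of marked vertices in $G_{2t}$. Take a copy of $I$ in each block of $G_t$ that has no marked anchor. The union consists of marked vertices. It is independent, because every edge between blocks joins a block to one of its anchors.

A uniform guard meets $S_0$ with probability at most $N_t\delta\le1/t$. The probability that it misses $S_0$ while a given anchor is marked is at most $k\eta\delta\le\eta$. In each layer, the discarded blocks thus have probability at most $1/t+m\eta\le2/t$. The lemma follows from $\prod_t(1-2/t)\ge1/2$. ∎

**Lemma 5.** *In a NO instance, $\alpha_w(G_t)\le2e^{2t}/d$ for every level $t$. In particular, $\alpha_w(G_8)\le2e^{16}/d$.*

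**Proof.** The same inequality holds for $G_{2t^*}$, since $2t^*>L$. Assume it for $G_{2t}$. Put $s=2e^{4t}/d$ and $\sigma=e^{2t}/d$, and let $I$ be independent in $G_t$.

Within any block, $I$ has relative weight at most $s$. Also, $I$ misses every block that has an anchor in $I$. Consequently
$$w_i(I)\le s\cdot\Pr[\text{a block of layer }i\text{ has no anchor in }I]\le s.$$

Suppose that $i\ge2$ and $\nu(I)\ge\sigma$. Let $f(b)$ be the $\nu$-probability of $I$ given the label $b$. Then $\mathbb Ef=\nu(I)\ge\sigma\ge1/d$. By Lemma 3, the probability of having no anchor in $I$ is
$$\mathbb E_g\left(1-K_tf(g)\right)^m\le e^{-3t}+\exp\left(-\tfrac12m\sigma e^{-t}\right)\le e^{-3t}+\exp\left(-\frac{e^t}{4t}\right)\le\tfrac12e^{-2t}.$$
Here we used $m\ge d/(2t)$, and $e^t\ge12t^2$ for $t\ge8$. In this case, therefore, $w_i(I)\le\sigma$.

It follows by induction on $i$ that $\sum_{j\le i}w_j(I)\le i\sigma+s$. Indeed, either the previous sum is below $(i-1)\sigma$ and the new term is at most $s$, or the new term is at most $\sigma$. Finally, $s/\sigma=2e^{2t}\le2d^2$, so
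$$w(I)\le\sigma+\frac{s}{2d^2}\le2\sigma.\qquad∎$$

Let $n$ be the order of $G_8$. Replacing each weight $w_v$ by the integer $\lceil ndw_v\rceil$ multiplies the optimum by $nd$, up to an additive error of at most $n$. By Lemmas 4 and 5, an algorithm with ratio greater than $(2e^{16}+1)/(qd)$ then distinguishes YES from NO instances. We have proved the following.

**Theorem 3.** *Assume SSEH. There is an absolute constant $C$ such that, for every sufficiently large fixed $d$, it is NP-hard to approximate WIS in $d$-degenerate graphs within ratio $C\ln d/d$. This holds even for polynomially bounded integer weights.*

The graphs produced have unbounded maximum degree. By Theorem 2, this cannot be avoided unless P = NP.

### 5.4 The integrality gap of the ϑ-function

**Theorem 4.** *The supremum of $\vartheta_w(G)/\alpha_w(G)$ over weighted $d$-degenerate graphs is $\Theta(d/\ln d)$.*

**Proof.** Theorem 1 gives the upper bound. For the lower bound, we may assume $d\ge3000$.

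Take $X=\{-1,1\}^R$, and let $P$ flip each coordinate independently with probability $1/4$. Hypercontractivity gives $\pi(S,S)\le\mu(S)^{4/3}$ for every $S$ [18, Chapter 9]. If $\delta\le\eta^3$ is a fixed power of $1/2$, this is a NO instance for all large $R$. By Lemma 5, $\alpha_w(G_8)\le2e^{16}/d$. It remains to find an induced subgraph with $\vartheta_w=\Omega(q)$.

*Approximate vectors.* For a tuple $y\in X^j$, put $\xi(y)=(y_1+\dots+y_j)/\sqrt{jR}$. Let $\rho_t=\frac12\sqrt{k/N_t}$, so that $\rho_t^2\ge tq$. In increasing order of the levels, define
$$a_t=\frac1{\rho_t}\Big(q+\sum_{t'<t}a_{t'}^2\Big).$$
Since $\sum_t1/t\le1/4$, induction gives $a_t^2\le4q/t$ and $\sum_ta_t^2\le q$.

A vertex $v$ of $G_8$ lies in one block of each level. It therefore has a guard $g_t$ for each $t$, as well as a label $b$. Set
$$z_v=\xi(b)-\sum_ta_t\,\xi(g_t).$$

In every layer of every $G_t$, the guards and the label of a random vertex are independent and uniform. Draw $v$ according to the weights, and let $u$ be the $j$-th anchor of its block of level $t$, if that block has anchors. There are only two kinds of dependence among the guards and labels of $u$ and $v$:

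- the two vertices share their guards of levels $t'<t$;
- the label of $u$ is drawn from $K_t(g_t)$, where $g_t$ is the guard of $v$.

By the law of large numbers, as $R\to\infty$ we have, in probability,
$$\langle z_u,z_v\rangle\to-a_t\rho_t+\sum_{t'<t}a_{t'}^2=-q,\qquad|z_v|^2\to1+\sum_ta_t^2<2.$$

Put $\varepsilon=1/(2d+1)$. There are at most $d$ pairs $(t,j)$. So for large $R$, we can delete vertices of total weight at most $1/2$ to get a graph $G'$ in which $|z_v|^2\le2$ for every vertex, and in which $\varepsilon_{uv}:=-q-\langle z_u,z_v\rangle$ satisfies $|\varepsilon_{uv}|\le\varepsilon$ on every edge.

*Exact vectors.* Take a proper coloring $c$ of $G'$ with $d+1$ colors. Add a coordinate $(u,i)$ for each vertex $u$ and each color $i$. Give $z_u$ the entry $\sqrt\varepsilon$ in all coordinates $(u,i)$. For $u\in\Gamma^-(v)$, give $z_v$ the entry $\varepsilon_{uv}/\sqrt\varepsilon$ in coordinate $(u,c(v))$.

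Adjacent vertices have different colors, so this is the only new coordinate that $u$ and $v$ share. Now $\langle z_u,z_v\rangle=-q$ on every edge, and $|z_v|^2\le3$. One more private coordinate per vertex makes $|z_v|^2=3$.

Finally, set $x_v=q/(q+3)$ and $Y_{uv}=x_ux_v(1+\langle z_u,z_v\rangle/q)$. This pair satisfies (2). Hence $\vartheta_w(G')\ge q/8$, while $\alpha_w(G')\le2e^{16}/d$. ∎

## 6 Unweighted independent set, l-colorable subgraph and chromatic sum

### 6.1 The unweighted case

Let $G$ be unweighted and $d$-degenerate. It has at most $dn$ edges, so at most $2n/\ln^2d$ vertices have degree above $d\ln^2d$. Delete them and apply Theorem 2 to the remaining graph $G'$. Also compute the largest class of a greedy $(d+1)$-coloring of $G$. If $W$ is the size of the better of these two sets, then
$$\alpha(G)\le\alpha(G')+\frac{2n}{\ln^2d}\le O\left(\frac{d\ln\ln d}{\ln^2d}\right)W+\frac{2(d+1)}{\ln^2d}\,W.$$
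Together with Theorem 3, this gives the following.

**Corollary 2.** *For every fixed $d\ge16$, IS in $d$-degenerate graphs has a polynomial time algorithm with ratio $\Omega(\ln^2d/(d\ln\ln d))$. Assuming SSEH and P ≠ NP, for large $d$ this exceeds every polynomial time ratio for WIS on the same class by a factor $\Omega(\ln d/\ln\ln d)$.*

### 6.2 Two coloring problems

Induced subgraphs of a $d$-degenerate graph are $d$-degenerate. We can therefore run ROUND repeatedly, deleting its output each time, always with ratio $\rho=\ln d/(6d)$.

Let $\beta$ be the maximum weight of an $l$-colorable induced subgraph. Once weight $W$ has been deleted, an independent set of weight at least $(\beta-W)/l$ remains. So $l$ rounds collect weight at least $(1-(1-\rho/l)^l)\beta\ge\rho\beta/2$.

Continuing until no vertex remains gives a coloring $C_1,C_2,\dots$. Its cost $\sum_i i\,w(C_i)$ is at most $4/\rho$ times the minimum, by [5] and its weighted extension [7, Theorem 15].

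**Corollary 3.** *In $d$-degenerate graphs, $d\ge2$, maximum-weight $l$-colorable induced subgraph is approximable in polynomial time within ratio $\ln d/(12d)$, and weighted chromatic sum within a factor $24d/\ln d$.*
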